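# The Exact Coding Gain of Error Correction Output Codes under Gaussian Weight-errors: A 3 dB Limit for Independent Class Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Error correction output codes (ECOCs) help neural networks tolerate weight-errors, and tailored codes can outperform Hadamard codes. How much tailoring can achieve has remained unclear. We study networks whose output is a score-weighted sum of codewords plus white Gaussian noise. These include the linearized neural tangent kernel (NTK) model and least-squares heads on fixed normalized features. We have three findings. 1) Suppose the class scores are independent given the label, and each incorrect score has a fixed law. Under optimal decoding, every code is then matched by an orthogonal code of twice the energy (for binary codes, twice the length). This holds for all score laws, priors, noise levels and numbers of classes. The exact worst-case factor for a given code is one plus its coherence. When dependence is confined to neighborhoods of classes, the factor is a restricted eigenvalue of the codeword correlation matrix. 2) Suppose the scores are independent as above, the classes are statistically alike, and the score laws satisfy log-concavity and likelihood-ratio conditions. Then the regular simplex with nearest-codeword decoding is optimal among all codes of equal energy and all decoders. The recently proved Weak Simplex Conjecture is the case of one-hot scores. 3) For arbitrarily dependent scores that order the class posteriors correctly, a randomly assigned code with an assignment-independent decoder gains at most a factor of eight. The first finding rests on a nonlinear Sudakov–Fernique inequality.

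## 1 Introduction

An ECOC assigns a codeword to each class and trains a model to output it [1]. Yu et al. [2] analyzed such codes as protection against the weight-errors of analog accelerators. They showed that in the NTK regime a clean network depends on its code only through the codeword correlation matrix. They also gave a distance condition under which weight-errors leave a prediction unchanged. Their constructions trade orthogonality for distance, for instance by adding complementary pairs to a Hadamard code. They left the best correlation matrix unidentified.

A sufficient condition for robustness cannot show that a code is good relative to other codes. That requires a converse, valid for every code and decoder. We ask: *1) How much can any code gain over an orthogonal one? 2) Which correlation matrix is optimal? 3) What must a task provide for a large gain to be possible?*

Classical signal design does not answer these questions, because a network does not send one codeword. It sends a superposition of all of them, weighted by random class scores. Correlation between codewords therefore changes the distances and also lets the scores interfere. An optimal decoder might exploit this interference, and a code for $C$ classes can put $C$ times more energy into one direction of score space than an orthogonal code does. We show that with independent scores all of this is worth at most a factor of two.

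**Contributions.** In the Gaussian superposition model of Section 3, we prove the following.

- We give a necessary and sufficient condition for an orthogonal or block-orthogonal code to match a given code on all tasks with local scores, under optimal decoding (Theorem 1). The match holds class by class, and also for top-$s$ accuracy.
- We deduce the exact worst-case coding gain of every equal-energy code. For independent scores it is at most 2, or 3 dB, and a complementary pair attains 2 (Corollary 1).
- For independent scores satisfying two shape conditions, the gain is at most $m/(m-1)$ if each class is one of at least $m\ge2$ alike classes. When all classes are alike, the simplex is optimal at every noise level (Theorem 2).
- Without any independence, a random assignment of codewords limits the gain to 8. This requires correctly ordered scores and a decoder that ignores the assignment (Theorem 3).

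## 2 Related Works

**Error Correction Output Codes.** Standard guarantees for ECOCs use the minimum distance [1, 3]. Rifkin and Klautau [4] argued that one-vs-all is hard to beat, and Evron et al. [5] found empirically that the assignment of codewords to classes matters. Zhang and Scott [6] bound the excess risk of a label embedding by its coherence. Kumoi et al. [7] model Gaussian noise on the log-odds of the binary classifiers. For a fixed decoder they obtain distance bounds, and error exponents for a family of equidistant codes. Our comparisons concern the exact accuracy and range over all decoders.

**Gaussian Signal Design.** The 3 dB advantage of two antipodal signals over two orthogonal ones is classical. So is the use of pairwise distances to compare deterministic signal sets; see [8]. Mulgund [9] proved the Weak Simplex Conjecture, that the simplex is the best set of equiprobable, equal-energy signals. Equality cases appear in [9, 10], and a random amplitude for the transmitted signal is treated in [11]. In these results one codeword is sent at a time. Theorem 2 allows all codewords to be active, and its Lemma 2 adapts the tilting argument of [9].

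**Comparison Inequalities.** Linear Gaussian experiments are ordered for all decision problems exactly when their Gram matrices are ordered [12]. Theorem 1 needs this order only on certain principal submatrices. Its Lemma 1 combines the interpolation proof of the Sudakov–Fernique inequality [13] with a flow applied inside each coordinate, a device familiar from noise stability [14]. Other extensions of that inequality appear in [15, 16]. Our change of measure is related to the genie argument of multiuser detection [17], with a different genie for each class.

## 3 Preliminaries

### 3.1 Error Correction Output Codes

There are $C\ge2$ classes. A *code* is a real matrix $Z=[z_1,\dots,z_C]\in\mathbb R^{n\times C}$ with nonzero columns. It has *energy* $E$ if $\|z_c\|^2=E$ for all $c$, so a $\pm1$ code has energy $n$. Its *coherence* is then
$$\rho(Z)=\max_{c\ne d}|\langle z_c,z_d\rangle|/E .$$
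We write $O_E$ for an orthogonal code of energy $E$. A *regular simplex* of energy $E$ has Gram matrix $\frac{CE}{C-1}(I-\mathbf 1\mathbf 1^T/C)$.

For $S\subseteq[C]$, $\bar S$ is the complement, $v_S$ a subvector, $Z_S$ a set of columns, and $G_S$ a principal submatrix of a symmetric matrix $G$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 3.2 Neural Tangent Kernel and Weight-error Model

A *task* is the joint law of a label $Y$, with priors $\pi_c>0$, and a score vector $p\in\mathbb R^C$. With code $Z$ the perturbed network outputs
$$y=Zp+\tau g,\qquad g\sim\mathcal N(0,I_n)\ \text{independent of }(Y,p).\tag{1}$$
Neither the task nor $\tau>0$ depends on $Z$. Let $\mathcal X$ be the training inputs and $\tilde{\mathcal Y}$ their one-hot labels. Eq. (1) is exact in two settings.

**Linearized networks.** Let $f(x;\theta)=A(x)\theta$ with $A(x)A(x')^T=\mathcal K(x,x')I_n$, as in the NTK limit [18, 19]. Assume that $\mathcal K(\mathcal X,\mathcal X)$ is invertible and $\mathcal K(x,x)$ is constant. Training from zero on the squared loss gives $f(x)=Zp$, where $p=\tilde{\mathcal Y}\mathcal K(\mathcal X,\mathcal X)^{-1}\mathcal K(\mathcal X,x)$, as observed in [2]. Independent $\mathcal N(0,\omega^2)$ errors in all parameters add a Gaussian vector of covariance $\omega^2\mathcal K(x,x)I_n$.

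**Least-squares heads.** A ridge-regression head on a fixed feature extractor has weights $ZW$, where $W$ is the head fitted to $\tilde{\mathcal Y}$. Let $h$ be the feature vector after arbitrary errors in the extractor, normalized to unit length. Independent $\mathcal N(0,\omega^2)$ errors in the head give (1) with $p=Wh$ and $\tau=\omega$.

A *top-$s$ decoder*, $s\in[C]$, is a measurable map $D:\mathbb R^n\to[0,1]^C$ with $\sum_cD_c=s$. Here $D_c(y)$ is the probability of listing class $c$. The accuracy on class $c$ and the optimal accuracy are
$$a_c(Z,D)=\mathbb E[D_c(y)\mid Y=c],\qquad \mathrm{Acc}(Z)=\max_{D\text{ top-1}}\sum_c\pi_ca_c(Z,D).$$
Since $Z^Ty$ is sufficient for $p$, $\mathrm{Acc}(Z)$ depends on the code and noise only through $Z^TZ/\tau^2$. Doubling the energy is thus the same as halving the variance of the weight-errors.

## 4 Theoretical Results

All proofs are in Section A.1.

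### 4.1 Assumptions

Fix neighborhoods $\mathcal S=(S_1,\dots,S_C)$ with $c\in S_c\subseteq[C]$. They may overlap. One can think of $S_c$ as the classes whose scores respond to an input of class $c$.

**Assumption 1** ($\mathcal S$-local scores). *There is a random background vector $q\in\mathbb R^C$ such that, for every $c$:*

1. *$q_{S_c}$ and $q_{\bar S_c}$ are independent;*
2. *given $Y=c$, $p_{S_c}$ and $p_{\bar S_c}$ are independent, and $p_{\bar S_c}$ has the law of $q_{\bar S_c}$.*

Let $\mu_c$ be the law of $q_{S_c}$, and $\nu_c$ the law of $p_{S_c}$ given $Y=c$. No moment or shape condition is imposed on them. Three cases are useful.

- With $S_c=[C]$, every task is local.
- With $q=0$, the scores of class $c$ vanish outside $S_c$ and are otherwise arbitrary.
- With $S_c=\{c\}$, we say that the task has **independent scores**. Given the label the scores are independent, and $p_c$ has law $\nu_c$ if $c$ is correct and $\mu_c$ otherwise. This is the forced-choice model of detection theory [20]. The output coordinates may still be strongly correlated.

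For an NTK example of the last case, take a dot-product kernel on a sphere that vanishes on orthogonal inputs. Train class $c$ on inputs supported in the $c$-th block of coordinates. Test on inputs with independent blocks of fixed norm, with an object in block $Y$ and clutter of fixed laws elsewhere. Then $\mathcal K(\mathcal X,\mathcal X)$ is block diagonal, and $p_c$ is a function of block $c$ alone.

The next assumption is used only in Theorem 2.

**Assumption 2** (Shape). *The scores are independent, and for every $c$:*

1. *the distribution function of $\mu_c$ is log-concave;*
2. *with respect to some common measure, $\mu_c$ and $\nu_c$ have densities satisfying $\nu_c(b)\mu_c(a)\ge\nu_c(a)\mu_c(b)$ for $a<b$.*

It holds if $\mu_c$ is a point mass or has a log-concave density, and $\nu_c$ is a translate of $\mu_c$ to the right. Gaussian, Laplace, Gumbel and uniform scores are examples.

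### 4.2 The Coding Gain of an ECOC

Let $H_s(x)$ be the sum of the $s$ largest coordinates of $x\in\mathbb R^C$.

**Lemma 1** (Nonlinear Sudakov–Fernique inequality). *Let $\xi\sim\mathcal N(0,G)$ and $\xi'\sim\mathcal N(0,G')$ in $\mathbb R^C$, and put $\Delta=G'-G$. Suppose $\Delta_{S_c\cup S_d}\succeq0$ for all $c\ne d$. Let $f_c:\mathbb R^C\to\mathbb R$ be Borel, depend only on the coordinates in $S_c$, and satisfy $\mathbb E|f_c(\xi')|<\infty$. Put $\bar f_c(x)=\mathbb Ef_c(x+\eta_c)$, where $\eta_c$ is centered Gaussian with covariance $\Delta_{S_c}$ on $S_c$ and zero elsewhere. Then*
$$\mathbb EH_s\big(\bar f_1(\xi),\dots,\bar f_C(\xi)\big)\le\mathbb EH_s\big(f_1(\xi'),\dots,f_C(\xi')\big).\tag{2}$$

Call a code $Z'$ *$\mathcal S$-separated* if $\langle z'_a,z'_b\rangle=0$ whenever $a\in S_c$ and $b\notin S_c$ for some $c$. Orthogonal codes are separated for every $\mathcal S$.

**Theorem 1** (Comparison of codes). *Fix $\tau>0$. Let $Z$ be any code and $Z'$ an $\mathcal S$-separated code, of any lengths. The following are equivalent.*

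*(a) $(Z'^TZ'-Z^TZ)_{S_c\cup S_d}\succeq0$ for all $c\ne d$.*

*(b) For every $\mathcal S$-local task, every $s$, and every top-$s$ decoder $D$, there is a top-$s$ decoder $D'$ with $a_c(Z',D')\ge a_c(Z,D)$ for all $c$.*

*(c) $\mathrm{Acc}(Z')\ge\mathrm{Acc}(Z)$ for every $\mathcal S$-local task with uniform priors.*

**Remark 1.** Condition (a) allows $Z'^TZ'-Z^TZ$ to have large negative eigenvalues. There is then no way to simulate the output of $Z$ from that of $Z'$ for all $p$, and $Z$ measures some combinations of scores much more precisely. The theorem says that this precision does not improve classification on any local task.

For a code of energy $E$, define its *coding gain* $\Gamma_{\mathcal S}(Z)$ as the least $\kappa$ such that $\mathrm{Acc}(O_{\kappa E})\ge\mathrm{Acc}(Z)$ on every $\mathcal S$-local task.

**Corollary 1** (Main result). *For every code $Z$ of energy $E$ and every $\tau>0$,*
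$$\Gamma_{\mathcal S}(Z)=\frac1E\max_{c\ne d}\lambda_{\max}\big((Z^TZ)_{S_c\cup S_d}\big)\le2\max_c|S_c|.\tag{3}$$
*In particular, for independent scores,*
$$\Gamma(Z)=1+\rho(Z)\le2.\tag{4}$$

**Remark 2.** The code $Z$ and its decoder may be designed with full knowledge of the task. With independent scores, they are still matched by $O_{2E}$. The optimal decoder for $O_{2E}$ is simple: it applies a scalar, task-dependent function to the correlation with each codeword and takes the largest value.

A code with a complementary pair, as in Method 2 of [2], has $\rho=1$. It therefore has the largest gain possible for independent scores. That gain is approached on tasks whose errors concentrate on the pair.

Some restriction on the scores is necessary. For $S_c=[C]$, eq. (3) gives $\lambda_{\max}(Z^TZ)/E$, which can be as large as $C$.

### 4.3 The Optimal Correlation Matrix

The factor 2 comes from favoring two classes over the others. It shrinks when many classes are equally demanding.

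**Lemma 2** (Product inequality). *Let $m\ge2$, and let $X\sim\mathcal N(0,R)$ for a correlation matrix $R\succeq\mathbf 1\mathbf 1^T/m$. Let $f_1,\dots,f_C:\mathbb R\to[0,1]$ be nonincreasing and log-concave, and suppose each occurs at least $m$ times in the list. Then*
$$\mathbb E\prod_cf_c(X_c)\ge\prod_c\mathbb Ef_c(X_c).$$

**Theorem 2** (Optimal code). *Let Assumption 2 hold, and suppose each triple $(\pi_c,\mu_c,\nu_c)$ is shared by at least $m\ge2$ classes. For every code $Z$ of energy $E$ and every $\tau>0$,*
$$\mathrm{Acc}(Z)\le\mathrm{Acc}\big(O_{mE/(m-1)}\big).\tag{5}$$
*If $m=C$, the regular simplex of energy $E$ attains (5) with nearest-codeword decoding. With $\lambda=\tau^{-1}\sqrt{CE/(C-1)}$, the optimal accuracy is then*
$$\iint\Big(\int\Phi\big(t+\lambda(a-b)\big)\,\mu_1(db)\Big)^{C-1}\varphi(t)\,dt\,\nu_1(da).\tag{6}$$

**Remark 3.** The case $m=C$, $\mu_c=\delta_0$, $\nu_c=\delta_1$ is the inequality of the Weak Simplex Conjecture [9]. For $m=C$, the optimal code and decoder do not depend on the score laws or on $\tau$. They therefore remain optimal for every mixture of such tasks and noise levels. This allows dependence through a hidden variable, such as the difficulty of the input. On all these tasks, no further trade of orthogonality for distance improves on the simplex.

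### 4.4 Arbitrary Scores under Random Assignment

Give class $c$ the codeword $z_{\sigma(c)}$, where $\sigma$ is an independent uniform permutation. A decoder is *assignment-independent* if it selects a codeword from $y$ without using $\sigma$, and then reports the class holding that codeword. Nearest-codeword decoding is an example.

**Theorem 3** (Random assignment). *Let $\delta=\max_{c,d}\|z_c-z_d\|>0$ and $E'\ge2\delta^2$. Consider any task in which, almost surely, $p_c>p_d$ implies $\mathbb P(Y=c\mid p)\ge\mathbb P(Y=d\mid p)$. For every $\tau>0$ and every assignment-independent top-1 decoder, the accuracy of $Z$ averaged over $\sigma$ is at most the accuracy of $O_{E'}$ with nearest-codeword decoding.*

**Remark 4.** A code of energy $E$ has $2\delta^2\le8E$. On these tasks, a gain above 8 therefore requires the assignment or the decoder to use the identities of the classes. We do not claim that 8 is sharp.

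## 5 ECOC Constructions

### 5.1 Independent Scores

Take $C$ columns of a Hadamard matrix of order $N\ge\max(C,2n)$. By Theorem 1, with optimal decoding this code matches every binary code of length $n$ on every task with independent scores.

No task-independent code does much better. Suppose $Z'$ has energy $\kappa E$ and matches every code of energy $E$ on all such tasks. Averaging over pairs gives $c\ne d$ with $\|z'_c-z'_d\|^2\le2\kappa EC/(C-1)$. The implication (c)⇒(a) does not use separation. Applying it to a code with $z_c=-z_d$ shows that this squared distance is at least $4E$. Hence $\kappa\ge2(1-1/C)$.

### 5.2 Alike Classes

The optimum in Theorem 2 can be binary. Delete the constant row of a normalized Hadamard matrix of order $C$, when one exists. Alternatively, for any even $C$, use one output for each balanced bipartition of the classes. Both constructions give regular simplices, as do their repetitions.

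### 5.3 Superclasses

Suppose the classes are partitioned into groups, and the task is local with $S_c$ the group of $c$. Scores within a group may be arbitrarily dependent. Given $Z$, choose a real code $Z'$ whose Gram matrix doubles the within-group blocks of $Z^TZ$ and is zero between groups. On two groups, the difference of the Gram matrices is
$$2\begin{pmatrix}U&0\\0&V\end{pmatrix}-\begin{pmatrix}U&W\\W^T&V\end{pmatrix}=\begin{pmatrix}U&-W\\-W^T&V\end{pmatrix}\succeq0 .$$
By Theorem 1, making different superclasses orthogonal costs at most 3 dB under optimal decoding, whatever their sizes and number.

## 6 Comparison with Published Experiments

We ran no new experiments. The networks of [2] learn their features and use a fixed decoder, so their results illustrate the size of the effect but do not test our theorems. Table 2 of [2] allows Method 2 at length 1024 to be compared with the Hadamard code at length 2048. The doubled Hadamard code leads at all four nonzero noise levels on CIFAR100, and at the two largest on Tiny ImageNet. In the other two noisy settings, and in both clean settings, it trails by less than one percentage point.

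## 7 Conclusion

In the Gaussian superposition model, the worst-case coding gain of an ECOC on local tasks is a restricted eigenvalue of its correlation matrix. For independent scores it never exceeds 3 dB. If the classes are also alike and Assumption 2 holds, the simplex is optimal. Within this model, a gain beyond 3 dB over an optimally decoded orthogonal code must come from dependence among the scores, or from incorrect scores that carry information about the label.

## A Supplementary Material

### A.1 Proofs for Theoretical Results

Dividing the codes by $\tau$, we take $\tau=1$. One recent result is used, and only in Lemma 2. It is a case of a theorem of Milman, Nakamura and Tsuji, and is stated and proved in this form in [9, Lemma 4.1].

**Theorem 4** ([9]). *Let $X\sim\mathcal N(0,R)$ for a correlation matrix $R$. Let $h_c:\mathbb R\to[0,\infty)$ be bounded and log-concave, with $\int h_c\varphi>0$ and $\int xh_c(x)\varphi(x)\,dx=0$. Then $\mathbb E\prod_ch_c(X_c)\ge\prod_c\int h_c\varphi$.*

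We also use two classical facts. Convolution preserves log-concavity (Prékopa). The $t$-neighborhood of a set of standard Gaussian measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+t)$ (Gaussian isoperimetry).

#### A.1.1 Proof of Lemma 1

The vectors $(\xi+\eta_c)_{S_c}$ and $\xi'_{S_c}$ have the same law when $\eta_c$ is independent of $\xi$. So $\bar f_c(\xi)$ is defined almost surely, and $\mathbb E|\bar f_c(\xi)|\le\mathbb E|f_c(\xi')|$. Since $H_s$ is 1-Lipschitz for the $\ell_1$ norm, both sides of (2) are continuous in $f_c$ for the $L^1$ norm of the law of $\xi'_{S_c}$. By density, we may assume that each $f_c$ is a smooth, compactly supported function of $x_{S_c}$.

For $\varepsilon>0$ let $H(x)=\mathbb EH_s(x+\varepsilon g)$, with $g$ standard Gaussian in $\mathbb R^C$. This function is smooth with bounded derivatives, and tends uniformly to $H_s$ as $\varepsilon\to0$. The derivative $\partial_cH(x)$ is the probability that coordinate $c$ is among the $s$ largest of $x+\varepsilon g$. It is nonincreasing in $x_d$ for $d\ne c$, and $\sum_c\partial_cH=s$. Thus the Hessian has nonpositive off-diagonal entries and zero row sums:
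$$\nabla^2H=\sum_{c<d}w_{cd}\,(e_c-e_d)(e_c-e_d)^T,\qquad w_{cd}=-\partial_c\partial_dH\ge0.\tag{7}$$

Take $\xi$ and $\xi'$ independent. For $t\in[0,1]$ put
$$\xi_t=\sqrt{1-t}\,\xi+\sqrt t\,\xi',\qquad u_c(t,x)=\mathbb Ef_c\big(x+\sqrt{1-t}\,\eta_c\big).$$
For smooth $U$ with bounded derivatives and $0<t<1$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb EU(\xi_t)=\tfrac12\,\mathbb E\operatorname{tr}\big(\Delta\nabla^2U(\xi_t)\big).$$
The Hessian of $u_c$ is supported on $S_c\times S_c$. Its heat equation can therefore be written $\partial_tu_c=-\frac12\operatorname{tr}(\Delta\nabla^2u_c)$, with the same matrix $\Delta$ for every $c$. Writing $u=(u_1,\dots,u_C)$, the chain rule gives
$$\frac d{dt}\mathbb EH\big(u(t,\xi_t)\big)=\mathbb E\sum_c\partial_cH\,\Big(\partial_tu_c+\tfrac12\operatorname{tr}(\Delta\nabla^2u_c)\Big)+\tfrac12\,\mathbb E\sum_{c,d}\partial_c\partial_dH\;\nabla u_c^T\Delta\nabla u_d .$$
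The first sum vanishes. By (7), the second term equals
$$\tfrac12\,\mathbb E\sum_{c<d}w_{cd}\,(\nabla u_c-\nabla u_d)^T\Delta\,(\nabla u_c-\nabla u_d).$$
Each vector $\nabla u_c-\nabla u_d$ is supported on $S_c\cup S_d$, so every summand is nonnegative. Since $u_c(0,\cdot)=\bar f_c$ and $u_c(1,\cdot)=f_c$, integrating over $t$ and letting $\varepsilon\to0$ proves (2). ∎

#### A.1.2 Proof of Theorem 1

Fix an $\mathcal S$-local task and a separated code $Z'$. Put $G=Z^TZ$, $G'=Z'^TZ'$ and $\Delta=G'-G$. For $t$ in the range of $G'_{S_c}$, define
$$k_c(a,t)=\exp\big(a^Tt-\tfrac12a^TG'_{S_c}a\big),\quad N_c(t)=\int k_c(a,t)\,\nu_c(da),\quad M_c(t)=\int k_c(a,t)\,\mu_c(da).$$
For such $t$, $k_c$ is positive and bounded in $a$, so both integrals are positive and finite. For $x\in\mathbb R^C$ let $r_c(x)=N_c(x_{S_c})/M_c(x_{S_c})$, with $r_c(x)=0$ if $x_{S_c}$ is outside the range.

The next lemma expresses accuracy under $Z$ through the likelihood ratios of $Z'$.

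**Lemma 3** (Change of measure). *Suppose $\Delta_{S_c}\succeq0$. Let $q$, $g$ and $\eta$ be independent, where $\eta$ is any random vector with $\eta_{S_c}\sim\mathcal N(0,\Delta_{S_c})$. For every measurable $h:\mathbb R^n\to[0,1]$,*
$$\mathbb E[h(Zp+g)\mid Y=c]=\mathbb E\big[h(Zq+g)\;r_c(G'q+Z^Tg+\eta)\big].\tag{8}$$

*Proof.* Write $S=S_c$. Let $g^+$ be an independent standard Gaussian vector in $\mathbb R^S$. For $a\in\mathbb R^S$ independent of $(g,g^+)$, set
$$B=\begin{pmatrix}Z_S\\ \Delta_S^{1/2}\end{pmatrix},\qquad w=\begin{pmatrix}w_1\\w_2\end{pmatrix}=Ba+\begin{pmatrix}g\\g^+\end{pmatrix}.$$
Then $B^TB=G'_S$, and $B^Tw$ lies in the range of $G'_S$. Relative to standard Gaussian measure, $w$ has density $N_c(B^Tw)$ if $a\sim\nu_c$, and $M_c(B^Tw)$ if $a\sim\mu_c$. Hence, for each fixed $b\in\mathbb R^{\bar S}$,
$$\mathbb E_{a\sim\nu_c}\,h(w_1+Z_{\bar S}b)=\mathbb E_{a\sim\mu_c}\Big[h(w_1+Z_{\bar S}b)\,\frac{N_c(B^Tw)}{M_c(B^Tw)}\Big].$$
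Integrate $b$ against the law of $q_{\bar S}$. By Assumption 1, the left side becomes the left side of (8), and on the right $(a,b)$ has the law of $q$. There
$$B^Tw=G'_Sq_S+(Z^Tg)_S+\Delta_S^{1/2}g^+ .$$
Separation gives $G'_Sq_S=(G'q)_S$, which proves (8). ∎

Applying the lemma with $Z'$ in place of $Z$ gives
$$a_c(Z',D')=\mathbb E\big[D'_c(y')\,r_c(Z'^Ty')\big],\qquad y'=Z'q+g'.$$
Here $Z'^Ty'=G'q+\xi'$, with $\xi'\sim\mathcal N(0,G')$ independent of $q$. Taking $h=1$ shows that $\mathbb Er_c(G'q+\xi')=1$. For weights $\alpha\in[0,\infty)^C$, the best decoder lists the $s$ largest values of $\alpha_cr_c(Z'^Ty')$. Therefore
$$\max_{D'}\sum_c\alpha_ca_c(Z',D')=\mathbb EH_s\Big(\big(\alpha_cr_c(G'q+\xi')\big)_{c}\Big).\tag{9}$$

**(a)⇒(b).** Condition (a) implies $\Delta_{S_c}\succeq0$ for every $c$. Fix $\alpha$. Put $f_{c,q}(x)=\alpha_cr_c(G'q+x)$ and $\xi=Z^Tg\sim\mathcal N(0,G)$. The function $f_{c,q}$ depends only on $x_{S_c}$, and for almost every $q$ it is integrable under the law of $\xi'$. Use (8) with $\eta=\eta_c$ and integrate out $\eta_c$:
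$$\sum_c\alpha_ca_c(Z,D)=\mathbb E\sum_cD_c(Zq+g)\,\bar f_{c,q}(\xi)\le\mathbb EH_s\big((\bar f_{c,q}(\xi))_c\big)\le\mathbb EH_s\big((f_{c,q}(\xi'))_c\big).\tag{10}$$
The first inequality uses $0\le D_c\le1$ and $\sum_cD_c=s$. The second is Lemma 1, applied conditionally on $q$. The last expression equals (9).

Let $\mathcal A$ be the set of vectors $(a_c(Z',D'))_c$ over all top-$s$ decoders. The decoders form a convex, weak-* compact subset of $L^\infty$. The class-conditional outputs have Lebesgue densities, so $\mathcal A$ is convex and compact. If $(a_c(Z,D))_c$ were outside the closed convex set $\mathcal A-[0,\infty)^C$, a hyperplane would strictly separate them. Its normal $\alpha$ would be nonnegative, contradicting (9) and (10).

**(b)⇒(c).** Apply (b) to an optimal top-1 decoder for $Z$.

**(c)⇒(a).** Suppose some $v$ supported on $S_c\cup S_d$, with $c\ne d$, has $\|Z'v\|<\|Zv\|$. Write $v=v^c-v^d$, with $v^c$ supported on $S_c$ and $v^d$ on $S_d$. For $j\ne c,d$ let $v^j=Lj\,e_j/\|z_j\|$. The task with uniform priors and $p=v^Y$ is $\mathcal S$-local, with $q=0$.

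For $j\ne c,d$ we have $\|Zv^j\|=Lj$. As $L\to\infty$, all distances between the points $Zv^j$ therefore diverge, except that between $Zv^c$ and $Zv^d$. Decoding to the nearest of these points has accuracy tending to
$$\big(C-2+2\Phi(\|Zv\|/2)\big)/C .$$
With $Z'$, the optimal test between two Gaussians gives $a_c+a_d\le2\Phi(\|Z'v\|/2)$ for every top-1 decoder. Hence $\mathrm{Acc}(Z')<\mathrm{Acc}(Z)$ for large $L$, contradicting (c). ∎

#### A.1.3 Proof of Corollary 1

For $Z'=O_{\kappa E}$, condition (a) says that $\kappa E\ge\lambda_{\max}(G_{S_c\cup S_d})$ for all $c\ne d$. Theorem 1 then gives the equality in (3). The inequality follows by bounding the largest eigenvalue by the trace. For singleton neighborhoods, $G_{\{c,d\}}$ has eigenvalues $E\pm\langle z_c,z_d\rangle$, which gives (4). ∎

#### A.1.4 Proof of Lemma 2

As in [9], we tilt the factors so that Theorem 4 applies. The additional steps handle general factors that are not all equal. Below, $g$ is a standard Gaussian scalar.

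We may assume that no $f_c$ is identically zero. Replace $f_c(x)$ by $e^{-\varepsilon\max(x,0)^2}\,\mathbb Ef_c(x+\varepsilon g)$. This preserves the hypotheses, and converges boundedly and almost everywhere to $f_c$ as $\varepsilon\to0$. So we may assume that each $f_c$ is positive and continuous, with Gaussian decay at $+\infty$. Mixing $R$ with a vanishing proportion of $(1-\frac1m)I+\frac1m\mathbf 1\mathbf 1^T$, we may also assume that $R$ is invertible.

Define
$$\Lambda_c(\theta)=\log\mathbb E\big[f_c(g)e^{\theta g}\big]=\tfrac12\theta^2+\log\mathbb Ef_c(g+\theta).$$
The last term is nonincreasing, and is concave by Prékopa's theorem. Also $\Lambda_c''$ is the variance of a measure with full support. Thus $\Lambda_c'(\theta)\le\theta$ and $0<\Lambda_c''\le1$. Full support also makes $\Lambda_c'$ a bijection of $\mathbb R$. Let $\theta_c(\cdot)$ be its inverse, and put
$$\psi_c(b)=\tfrac12b^2-b\,\theta_c(b)+\Lambda_c(\theta_c(b)).$$
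Then $\psi_c'(b)=b-\theta_c(b)\le0$ and $\psi_c''(b)=1-1/\Lambda_c''(\theta_c(b))\le0$. Each $\psi_c$ lies below an affine function, so
$$\mathcal J(b)=\sum_c\psi_c(b_c)-\tfrac12b^TR^{-1}b$$
attains its maximum at some $b\in\mathbb R^C$. Writing $\theta_c=\theta_c(b_c)$, stationarity reads $(R^{-1}b)_c=b_c-\theta_c$.

Let $h_c(x)=f_c(x+b_c)e^{(\theta_c-b_c)x}$. This function is log-concave. It is bounded because $\theta_c\ge b_c$ and $f_c$ has Gaussian decay at $+\infty$. With $z=x+b_c$,
$$h_c(x)\varphi(x)=e^{b_c^2/2-\theta_cb_c}\,f_c(z)\,e^{\theta_cz}\varphi(z).$$
So $h_c\varphi$ has mass $e^{\psi_c(b_c)}$ and barycenter $\Lambda_c'(\theta_c)-b_c=0$. Translating $X$ by $b$, using stationarity, and applying Theorem 4 gives
$$\mathbb E\prod_cf_c(X_c)=e^{-\frac12b^TR^{-1}b}\;\mathbb E\prod_ch_c(X_c)\ge e^{\mathcal J(b)}.$$

It remains to bound $\mathcal J(b)$ from below. Let $\beta_c=\Lambda_c'(0)$ and $\beta=\min_c\beta_c$. Since $\psi_c$ is nonincreasing,
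$$\psi_c(\beta)\ge\psi_c(\beta_c)=\tfrac12\beta_c^2+\Lambda_c(0).$$
Testing $R\succeq\mathbf 1\mathbf 1^T/m$ on the vector $R^{-1}\mathbf 1$ gives $\mathbf 1^TR^{-1}\mathbf 1\le m$. At least $m$ of the $\beta_c$ equal $\beta$. Hence
$$\mathcal J(b)\ge\mathcal J(\beta\mathbf 1)\ge\sum_c\Lambda_c(0)+\tfrac12\Big(\sum_c\beta_c^2-m\beta^2\Big)\ge\sum_c\log\mathbb Ef_c(g).\qquad∎$$

#### A.1.5 Proof of Theorem 2

Let $E'=mE/(m-1)$ and $Z'=O_{E'}$. Now $r_c$ is a continuous function of one real variable, built from $k(a,t)=e^{at-E'a^2/2}$. It is nondecreasing. Indeed, for $t<t'$, the difference $N_c(t')M_c(t)-N_c(t)M_c(t')$ is the integral over $a<b$ of
$$\big[k(b,t')k(a,t)-k(b,t)k(a,t')\big]\big[\nu_c(b)\mu_c(a)-\nu_c(a)\mu_c(b)\big],$$
and both brackets are nonnegative.

Since $\Delta_{cc}=E'/m$, we can use the same vector $\eta=\sqrt{E'/m}\;g_0\mathbf 1$ in Lemma 3 for every class, where $g_0$ is an independent standard Gaussian. Put
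$$X=(Z^Tg+\eta)/\sqrt{E'},\qquad V_c=\pi_c\,r_c\big(E'q_c+\sqrt{E'}X_c\big).$$
The vector $X$ is independent of $q$. Its covariance $R=G/E'+\mathbf 1\mathbf 1^T/m$ has unit diagonal and satisfies $R\succeq\mathbf 1\mathbf 1^T/m$. By (8), $\mathrm{Acc}(Z)\le\mathbb E\max_cV_c$. By (9), $\mathrm{Acc}(Z')$ equals this expectation with $R$ replaced by $I$.

Fix $v\ge0$ and let
$$f_c(x)=\mathbb P\big(\pi_cr_c(E'q_c+\sqrt{E'}x)\le v\big).$$
The set $\{t:\pi_cr_c(t)\le v\}$ is empty, all of $\mathbb R$, or a closed lower half-line. So $f_c$ is 0, 1, or the distribution function of $\mu_c$ composed with a decreasing affine map. In each case it is nonincreasing and log-concave. It is also shared by at least $m$ classes. Independence of the $q_c$ and Lemma 2 give
$$\mathbb P\big(\max_cV_c\le v\big)=\mathbb E\prod_cf_c(X_c)\ge\prod_c\mathbb Ef_c(X_c).$$
The right side is the same probability for $R=I$. Integrating the complementary probabilities over $v\ge0$ proves (5).

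Let $m=C$. All the functions $\pi_cr_c$ are now equal and nondecreasing. An optimal decoder for $Z'$ therefore returns the largest coordinate of its correlation vector $u$, which given $p$ has law $\mathcal N(E'p,E'I)$. Conditioning on the coordinate of the correct class shows that its accuracy is (6).

For the simplex, $G=E'(I-\mathbf 1\mathbf 1^T/C)$. Given $p$, the vector $Z^Ty\sim\mathcal N(Gp,G)$ thus has the law of $(I-\mathbf 1\mathbf 1^T/C)u$. Nearest-codeword decoding returns the largest coordinate of $Z^Ty$. Subtracting the mean of $u$ does not change which coordinate is largest, so the two accuracies are equal. ∎

#### A.1.6 Proof of Theorem 3

Condition on $p$. Order the classes so that both $p_i$ and $w_i=\mathbb P(Y=i\mid p)$ are nonincreasing in $i$. Let $F_i$ be the probability that the randomly assigned code reports class $i$. Let $F_i^*$ be the same probability for $O_{E'}$ with nearest-codeword decoding. We must show that $\sum_iw_iF_i\le\sum_iw_iF_i^*$.

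**The randomly assigned code.** For measurable $h$ with values in $[0,1]$, the Neyman–Pearson lemma gives the shift bound that underlies Gaussian differential privacy [21]:
$$\mathbb Eh(g+v)\le\Phi\big(\Phi^{-1}(\mathbb Eh(g))+\|v\|\big).$$
Fix $\sigma$, and let $\sigma'$ exchange the codewords of classes $i$ and $j$. The noiseless outputs under the two assignments differ by $(p_i-p_j)(z_{\sigma(i)}-z_{\sigma(j)})$, which has norm at most $\delta|p_i-p_j|$. Selecting codeword $\sigma(i)$ means reporting $i$ under $\sigma$, and reporting $j$ under $\sigma'$.

Apply the shift bound to this selection and average over $\sigma$. The permutation $\sigma'$ is also uniform. For $t\ge0$, the map $b\mapsto\Phi(\Phi^{-1}(b)+t)$ is concave, because its derivative is $e^{-t\Phi^{-1}(b)-t^2/2}$. Jensen's inequality gives
$$F_i\le\Phi\big(\Phi^{-1}(F_j)+\delta|p_i-p_j|\big)\qquad\text{for all }i,j.\tag{11}$$
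Since $\sum_iF_i=1$, it follows that every $F_i$ lies in $(0,1)$.

**The orthogonal code.** With $x=\sqrt{E'}p$, the decoder returns $\arg\max_l(x_l+g_l)$, where $g$ is standard Gaussian in $\mathbb R^C$. For $i<j$ let
$$K=\{g:\ x_j+g_i\ge x_l+g_l\text{ for all }l\ne i\}.$$
This is the event that $i$ wins after $x_i$ is lowered to $x_j$. After that change, $i$ and $j$ win with equal probability, and the probability that $j$ wins has not decreased. So $\mathbb P(g\in K)\ge F_j^*$.

Moving $g$ by distance at most $(x_i-x_j)/\sqrt2$ changes each $g_i-g_l$ by at most $x_i-x_j$. Within that distance of $K$, class $i$ therefore wins with the original $x$, apart from ties of probability zero. Gaussian isoperimetry and $E'\ge2\delta^2$ give
$$\Phi^{-1}(F_i^*)\ge\Phi^{-1}(F_j^*)+\delta(p_i-p_j)\qquad(i<j).\tag{12}$$

**Comparison.** By (11) and (12), $\Phi^{-1}(F_i^*)-\Phi^{-1}(F_i)$ is nonincreasing in $i$. So $F_i^*-F_i$ is nonnegative up to some index and nonpositive afterwards. These differences sum to zero, and hence all their partial sums are nonnegative. Summation by parts against the nonincreasing sequence $w_i$ gives $\sum_iw_i(F_i^*-F_i)\ge0$. Averaging over $p$ completes the proof. ∎

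### A.2 Limitations

All results concern model (1). They do not cover features that change with the code, non-Gaussian output noise, or departures from linearization in the NTK setting. Locality with small neighborhoods is an assumption on the scores that we have not measured in trained networks. Theorem 1 lets the reference code use a task-dependent decoder.

We do not know whether Theorem 2 needs log-concavity. We also expect, but have not proved, that for nearest-codeword decoding of a code of energy $E$, the code $O_{E'}$ in Theorem 3 can be replaced by the regular simplex of energy $E$.
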